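\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Linear Abstractions of Nonlinear Systems: A Homotopy Criterion for Arbitrary Precision and Square-Root Bounds on the Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulation functions transfer a controller from a linear model to a nonlinear plant, but unmatched nonlinearities generally leave a residual error. We determine when this error can be made arbitrarily small while the model dynamics stay linear. The plant is $\dot x=f(x)+Bu$ on an open state set and has an equilibrium with controllable linearization. The model has stable linear dynamics, a compact convex input set, and a static \emph{nonlinear} output map. The plant must track every model output within $\eps$ for all time, through a local simulation function and a Lipschitz interface. The model must reproduce within $\eps$, with preview, a prescribed bounded family of plant trajectories with uniformly controllable linearizations. We prove that such models exist for all these families and all $\eps>0$ \emph{if and only if} two homotopy conditions hold: each such trajectory can be deformed so that it stops at the equilibrium, and the deformation classes of loops form a locally finite group. Neither flatness nor incremental stability is needed. The order required is at most a constant times the square root of the metric entropy of the family, plus $O(\log(1/\eps))$. It is therefore $O(\eps^{-1/2})$, although it may exceed the order of the plant. The square root cannot be improved: for a family of motions of a speed-limited point mass in $\R^p$, the least order at any fixed small precision is $\Theta(\sqrt p)$.
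\end{abstract}

\begin{IEEEkeywords}
Simulation functions, interface functions, linear abstractions, model order reduction, homotopy of trajectories
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation}
In hierarchical control, a specification is first enforced on a simple model. An interface function then converts the model input into a plant input, and a simulation function (SF) bounds the distance between the two outputs~\cite{GP}. Linear models are the natural candidates for the upper layer.

Samari, Sandberg, Johansson, and Lavaei~\cite{SSJL} construct a linear reduced-order model, an SF, and an interface for an unknown nonlinear plant from noisy data. Their error bound contains a term due to the nonlinearities that the input cannot cancel. This term persists with exact data, and they suggest nonlinear model dynamics as a way to reduce it. They also select the order of the model by trial.

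Two questions follow. Is it really the linearity of the model \emph{dynamics} that limits the precision? If it is not, what order does a given precision require? We show that, once the output map may be nonlinear, the only obstructions are topological, and we identify them exactly. We then bound the order from above and below.

\subsection{Related Studies}
SF-based abstractions have been constructed for linear systems~\cite{GP}, flat systems~\cite{FST}, and systems of Lur'e type~\cite{ZA}. Niu, Girard, and Scarciotti~\cite{NGS} treat general nonlinear plants with possibly nonlinear abstractions. They give sufficient conditions based on incremental stabilizability and the solvability of invariance equations. As in~\cite{GP}, they also require the abstraction to retain the output trajectories of the plant. We impose an approximate, trajectory-wise form of that requirement.

Exact linearization is rigid. Flatness~\cite{FLMR} gives an exact linear parametrization of trajectories, but a single-input system is flat only if it is linearizable by static feedback~\cite{CLM}. Exact Koopman linear models also force a special structure on the plant~\cite{SHCZ,Deka}.

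The closest approximation result is due to Boyd and Chua~\cite{BC}: an operator with fading memory is uniformly approximated by a stable linear system followed by a static nonlinearity. There, plant and model receive the same input, so fading memory is also necessary. We solve the corresponding problem when an interface is allowed. The answer includes plants that no continuous feedback can globally stabilize. Size--accuracy limits for \emph{finite} abstractions of autonomous systems are studied in~\cite{DG}.

Several of our tools come from elsewhere. Semigroups of trajectories modulo deformation appear in~\cite{CS,CKS}. Finite graphs of trajectory segments are standard in symbolic control and motion planning~\cite{Tab,FDF}. Our decoder is a continuous-state relative of the retractions of full shifts studied in~\cite{PS}. The interface uses a weighted Gramian as in~\cite{Cheng,Kom}. The lower bound adapts the proof of Tur\'an's first main theorem~\cite{Turan}, and Corollary~\ref{cor:ample} uses one-dimensional convex integration~\cite{Gromov}.

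\subsection{Original Contributions}
All results concern the plants of Definition~\ref{def:plant} under Assumption~\ref{ass}, and abstractions in the sense of Definition~\ref{def:abs}.
\begin{enumerate}
\item[(i)] We give necessary and sufficient conditions for the existence of linear abstractions of every precision, for every bounded family of trajectories with uniformly controllable linearizations (Theorem~\ref{thm:main}).
\item[(ii)] Under these conditions, one architecture always suffices: a cascade of identical first-order lags and one damped oscillator. Its order grows at most like the square root of the metric entropy of the family, plus a logarithmic term (Theorem~\ref{thm:main}).
\item[(iii)] For plants with speed-limited coordinates, we prove a square-root lower bound valid for every linear abstraction (Theorem~\ref{thm:lower}). At fixed precision, the two bounds match on an example (Corollary~\ref{cor:sqrt}).
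\item[(iv)] We evaluate the conditions for two classes of plants (Corollaries~\ref{cor:track} and~\ref{cor:ample}). In the second class, the answer depends only on the fundamental group of the state set.
\end{enumerate}

\subsection{Notation}
The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and the supremum norm of a function is $|\cdot|_\infty$. The identity matrix is $I$, the pseudoinverse of $B$ is $B^\dagger$, and $\succeq$ is the semidefinite order. Logarithms are natural. The symbol $C_0$ denotes an absolute constant, while $C$ denotes a constant whose dependence is stated. Both may change from line to line. A group is \emph{locally finite} if all its finitely generated subgroups are finite.

\section{Problem Formulation}

\subsection{Nonlinear Control Systems}

\begin{definition}[\textbf{Plant}]\label{def:plant}
The plant is
\begin{equation}\label{eq:plant}
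\Sigma:\quad \dot x=f(x)+Bu,\qquad x\in X,\quad u\in\R^m,
\end{equation}
where $X\subset\R^n$ is open, $f\in C^2(X,\R^n)$, and $B$ has full column rank. Its output is the state. A \emph{trajectory} is a Lipschitz solution of~\eqref{eq:plant} that stays in a compact subset of $X$. A set of trajectories is \emph{bounded} if one compact set and one Lipschitz constant serve for all its members.
\end{definition}

\begin{assumption}[\textbf{On the Equilibrium}]\label{ass}
We have $0\in X$ and $f(0)=0$, and the pair $(Df(0),B)$ is controllable.
\end{assumption}

Assumption~\ref{ass} is in force throughout. A system $\dot\xi=F(\xi,w)$ with a Lipschitz input $w$ confined to an open set takes the form~\eqref{eq:plant} on adding $\dot w=u$. Constraints on $w$ then become part of $X$.

For a path $x$ in $X$, let $\Phi_x$ be the transition matrix of $Df(x(t))$, and define the Gramian
\[
G_x[a,b]=\int_a^b\Phi_x(a,s)BB^\top\Phi_x(a,s)^\top ds .
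\]
Within a bounded set of trajectories and on intervals of bounded length, a positive lower bound on the Gramian of a subinterval gives one on the whole interval. We say that a trajectory \emph{rests} on an interval if it vanishes there. By Assumption~\ref{ass}, a rest of positive length has a nonsingular Gramian.

\begin{definition}[\textbf{Mission Set}]\label{def:mission}
A \emph{mission set} is a nonempty, bounded, shift-invariant set $\K$ of trajectories on $\R$ such that, for some \emph{window} $\tau>0$ and some $\gamma>0$, one has $G_x[0,\tau]\succeq\gamma I$ for all $x\in\K$. A \emph{mission} is a member of some mission set. We write $N_T(\delta)$ for the least size of a $\delta$-net of $\K|_{[0,T]}$ in the supremum norm, with elements in $\K|_{[0,T]}$.
\end{definition}

\begin{remark}[\textbf{On Mission Sets}]
One may take \emph{all} trajectories that obey given bounds on the state, the input, and the Gramian. Another example is any bounded shift-invariant set of trajectories that rest for one time unit in every window of a fixed length, whatever they do in between. The zero trajectory can be added to any mission set.
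\end{remark}

\subsection{Linear Models}

\begin{definition}[\textbf{Linear Model}]
A linear model of order $\hat n$ is
\[
\hat\Sigma:\quad \dot{\hat x}=\hat A\hat x+\hat B\hat u,\qquad \hat y=h(\hat x),\qquad \hat u\in\hat U,
\]
where $\hat A\in\R^{\hat n\times\hat n}$ is Hurwitz, $\hat U$ is compact, convex, and contains $0$, and $h:\R^{\hat n}\to\R^n$ is continuous. For measurable $\hat u:\R\to\hat U$, let $\hat x_{\hat u}$ be the unique solution bounded on $\R$. The state set $\hat X$ consists of all values of these solutions.
\end{definition}

The set $\hat X$ is compact, convex, and forward invariant. Thus every input is admissible at every state, and no nonlinear behavior is hidden in a state constraint.

\subsection{Simulation Functions}

\begin{definition}[\textbf{Linear $\eps$-Abstraction}]\label{def:abs}
A linear model is a \emph{linear $\eps$-abstraction} of $\Sigma$ for $\K$ if the following two conditions hold.
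\begin{itemize}
\item[(S)] There are a $C^1$ function $S$ on $\R^n\times\R^{\hat n}$, a locally Lipschitz interface $u=u(x,\hat x,\hat u)$, and constants $\alpha,\kappa,\eta,\bar S>0$ with $\eta/\kappa<\bar S$ and $\eta/(\alpha\kappa)\le\eps^2$, such that for all $x\in\R^n$, $\hat x\in\hat X$, and $\hat u\in\hat U$,
\begin{gather*}
S(h(\hat x),\hat x)=0,\qquad \alpha|x-h(\hat x)|^2\le S(x,\hat x),\\
S(x,\hat x)\le\bar S\ \Longrightarrow\ x\in X\ \text{ and }\ \mathcal LS\le-\kappa S+\eta .
\end{gather*}
Here $\mathcal LS$ is the derivative of $S$ along $\Sigma$ and $\hat\Sigma$ under the interface.
\item[(C)] For every $x\in\K$ there is an input $\hat u^x$ such that $|x(t)-h(\hat x_{\hat u^x}(t))|\le\eps$ for all $t\in\R$.
\end{itemize}
\end{definition}

By (S), the \emph{tube} $\{(x,\hat x):\hat x\in\hat X,\ S\le\eta/\kappa\}$ is compact and forward invariant. We call the plant component of a closed-loop solution in the tube a \emph{run}. A run can be started from $h(\hat x)$ for any $\hat x\in\hat X$. Runs stay within $\eps$ of the model output and form a bounded set of trajectories. On compact intervals, they depend continuously on $\hat u$ in the supremum norm.

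\begin{remark}[\textbf{On Conditions (S) and (C)}]
Condition (S) is a local version of the SF of~\cite{SSJL}, with the input-dependent term absorbed into $\eta$. By itself, it is met by a model whose output is always zero. Condition (C) excludes such models. If some mission satisfies a specification with margin $2\eps$ in the supremum norm, then by (C) some model output satisfies it with margin $\eps$. By (S), every such output is refined to a plant trajectory that satisfies the specification.
\end{remark}

\begin{problem}\label{prob}
Characterize the plants that have a linear $\eps$-abstraction for every mission set and every $\eps>0$, and bound the order required.
\end{problem}

\section{Existence of Linear Abstractions}
Section~\ref{sec:def} introduces the two conditions that solve Problem~\ref{prob}, and Section~\ref{sec:nec} proves their necessity. For sufficiency, Section~\ref{sec:dec} builds a map that turns \emph{every} sequence of vectors into a plant trajectory. Section~\ref{sec:real} realizes this map with linear dynamics and concludes with the main theorem.

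\subsection{Deformations of Trajectories}\label{sec:def}

\begin{definition}[\textbf{Deformations and Loops}]
A \emph{deformation} is a bounded family $(x_s)_{s\in[0,1]}$ of trajectories on a fixed compact interval, with fixed endpoints, that is continuous in $s$ in the supremum norm. A \emph{loop} is a trajectory from $0$ to $0$ on a compact interval, extended by zero when convenient. Two loops are \emph{equivalent} if one can be deformed into the other on a sufficiently large interval. The set of equivalence classes is denoted by $\Pi$.
\end{definition}

Sliding a loop along an adjacent rest is a deformation. Hence concatenation makes $\Pi$ a monoid, whose identity $1$ is the class of the zero loop. Inverses need not exist, since the plant has drift. The two conditions are as follows.
\begin{itemize}
\item[\textbf{(H1)}] Every mission has a segment that can be deformed into a trajectory that rests on an interval of positive length.
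\item[\textbf{(H2)}] The monoid $\Pi$ is a locally finite group.
\end{itemize}

All local modifications of trajectories will be obtained from one lemma.

\begin{lemma}[\textbf{Local Correction}]\label{lem:local}
Let $\mathcal C$ be a bounded set of trajectories on $[0,\tau]$ with Gramians at least $\gamma I$, where $\gamma>0$. There are $\delta_0>0$ and $L\ge1$ with the following property. Let $x\in\mathcal C$, let $z$ be a trajectory with $|z-x|_\infty\le\delta_0$, let $s\in[0,1]$, and let $p,q$ be within $\delta_0$ of $x(0),x(\tau)$, respectively. Then there is a trajectory $Z_x(z,s;p,q)$ from $p$ to $q$ such that:
\begin{enumerate}
\item[(a)] $Z_x(z,0;x(0),x(\tau))=x$ and $Z_x(z,1;z(0),z(\tau))=z$;
\item[(b)] $Z_x$ is $L$-Lipschitz in each of its arguments;
\item[(c)] $Z_x$ stays in a compact subset of $X$ that depends only on $\mathcal C$, its Gramian is at least $\gamma I/2$, and its input bound exceeds the larger of those of $x$ and $z$ by at most $1$.
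\end{enumerate}
\end{lemma}

\begin{proof}
The primitive of the input of $z$ is $V_z(t)=B^\dagger\big(z(t)-z(0)-\int_0^tf(z)\big)$, which is a Lipschitz function of $z$ in the supremum norm. For $p,\lambda\in\R^n$ and a continuous $V$ with $V(0)=0$, consider
\[
\xi(t)=p+BV(t)+\int_0^t\big[f(\xi(r))+BB^\top\Phi_x(0,r)^\top\lambda\big]dr .
\]
At $(p,V,\lambda)=(x(0),V_x,0)$ the solution is $x$. By Gronwall's inequality, the solution exists on a ball about this point, and its derivative with respect to $(p,V,\lambda)$ is bounded and Lipschitz there. The radius and the bounds are uniform in $x\in\mathcal C$.

At the center of the ball, $\partial\xi(\tau)/\partial\lambda=\Phi_x(\tau,0)G_x[0,\tau]$, which has a uniformly bounded inverse. The implicit function theorem gives a unique small $\lambda(p,V,q)$ with $\xi(\tau)=q$, Lipschitz with uniform constants. Let $Z_x$ be the resulting solution for $V=(1-s)V_x+sV_z$. Uniqueness gives $\lambda=0$ in both cases of (a). Properties (b) and (c) follow for small $\delta_0$.
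\end{proof}

For a mission set with window $\tau$, we call an interval of length $\tau$ a \emph{piece}. Lemma~\ref{lem:local} is used in three ways.

\emph{Pinning.} Let $z$ be within $\delta_0$ of a mission $x$ on $[t,t+\tau]$. Replacing $z$ there by $Z_x(z,1;x(t),z(t+\tau))$ \emph{pins} it to $x$ at time $t$. The piece $[t-\tau,t]$ is treated symmetrically. Pinning is continuous in $z$ and moves it by at most $L|z(t)-x(t)|$. Pinning on both sides of $t$ is achieved by a deformation, since the common endpoint can be moved linearly.

\emph{Merging.} Let $z$ be within $\delta_0$ of $x$ on several consecutive pieces. Decrease $s$ from $1$ to $0$ on each piece while moving the inner endpoints linearly to those of $x$. This deforms $z$ into a trajectory equal to $x$, except on the first and last piece. There is no exception at an end where $z$ and $x$ already agree.

\emph{Chaining.} Consider a bounded set of trajectories on one interval, with common endpoints and uniformly positive Gramians. Any two $\delta_0$-close members are joined by a Lipschitz deformation with nonsingular Gramians. By the Arzel\`a--Ascoli theorem, the set therefore meets finitely many deformation classes. Also, a deformation with nonsingular Gramians can be replaced by one that is in addition Lipschitz in $s$.

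\subsection{Necessity of the Conditions}\label{sec:nec}

\begin{lemma}[\textbf{Necessity}]\label{lem:nec}
If every mission set has a linear $\eps$-abstraction for every $\eps>0$, then (H1) and (H2) hold.
\end{lemma}

\begin{proof}
Let $\K$ be a mission set that contains $0$ and has window $\tau$. Take $\delta_0,L$ from Lemma~\ref{lem:local} and an abstraction with $\eps=\delta_0/(9L)$. The matrix $\hat A$ is Hurwitz and $h$ is uniformly continuous on $\hat X$. Hence there is a positive multiple $R$ of $\tau$ such that, for every $x\in\K$ and every run $z$ driven by $\hat x_{\hat u}$,
\begin{equation}\label{eq:forget}
\hat u=\hat u^x\ \text{on }[t-R,t]\quad\Longrightarrow\quad|z(t)-x(t)|\le3\eps .
\end{equation}
The choice of $\eps$ allows us to merge after pinning.

\emph{Proof of (H1).} Let $x$ be a mission, and let $\K$ consist of its shifts and $0$. Put $\hat u_s=(1-s)\hat u^x+s\hat u^0$ on $[-R,3\tau]$ and $\hat u_s=\hat u^x$ elsewhere. Let $z_s$ be the corresponding runs on $[-R-\tau,R+4\tau]$, with a common initial state. By~\eqref{eq:forget}, each $z_s$ is within $3\eps$ of $x$ on the first and last piece. Moreover, $z_0$ is within $3\eps$ of $x$ throughout, and $z_1$ is within $3\eps$ of $0$ on $[0,3\tau]$.

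Pinning all $z_s$ to $x$ at both ends gives a deformation. Its first member merges into $x$. Its last member merges, on $[0,3\tau]$, into a trajectory that rests on $[\tau,2\tau]$.

\emph{Proof of (H2).} Fix finitely many loops, each beginning with a rest of unit length. The shifts of their finite concatenations, extended by zero, form with $0$ a mission set $\K$. Let $x\in\K$. Choose multiples $t_0<\dots<t_5$ of $\tau$ such that $x$ vanishes outside $[t_2+\tau,t_3-\tau]$, the gap $t_3-t_2$ is at least $2\tau$, and the other four gaps equal $R+2\tau$. Define
\[
\hat u=\hat u^0\ \text{ on }(t_0+\tau,t_1+\tau]\cup(t_3+\tau,t_4+\tau],\qquad \hat u=\hat u^x\ \text{ elsewhere},
\]
and let $z$ be a corresponding run on $[t_0,t_5]$. By~\eqref{eq:forget}, it is within $3\eps$ of $0$ on the pieces adjacent to each $t_j$. Pin it to $0$ at these times, and let $g_j\in\Pi$ be the class of the resulting loop on $[t_{j-1},t_j]$. Merging gives $g_3=[x]$. We claim that
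\begin{equation}\label{eq:rel}
g_1g_2=1,\qquad g_2g_3g_4=1,\qquad g_4g_5=1 .
\end{equation}

For the middle identity, keep everything up to time $t_1$ fixed and move the input on $[t_1,t_4]$ linearly to $\hat u^0$. All intermediate inputs equal $\hat u^0$ on $[t_1-R,t_1+\tau]$ and, almost everywhere, on $[t_4-\tau-R,t_4]$. Their runs can therefore be pinned to $0$ at $t_1$ and $t_4$, which gives a deformation of loops. The first loop has class $g_2g_3g_4$. The last merges into $0$ by~\eqref{eq:forget}. The other two identities follow in the same way, by moving the input to $\hat u^x$ on $[t_0,t_2]$ and on $[t_3,t_5]$, where $x$ vanishes.

By~\eqref{eq:rel}, each of $g_2$ and $g_4$ has a left and a right inverse. They are thus invertible, and so are $g_1$ and $g_5$. Furthermore,
\[
[x]=(g_1g_2)g_3(g_4g_5)=g_1(g_2g_3g_4)g_5=g_1g_5 .
\]
Hence $[x]$ is invertible. The classes $g_1,g_5$ are represented by loops of duration $R+2\tau$ in a bounded set that does not depend on $x$. After appending a rest, chaining shows that only finitely many such classes occur. The chosen loops therefore generate a finite monoid of invertible elements, which is a finite group.
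\end{proof}

\subsection{Construction of a Decoder}\label{sec:dec}

We first approximate the missions by words over a finite alphabet, in such a way that every letter can be brought to rest by local deformations.

\begin{lemma}[\textbf{Finite Alphabet}]\label{lem:alph}
Let (H1) and (H2) hold, and let $\K$ be a mission set with window $\tau$. There are a multiple $T$ of $\tau$, a finite set of labels $\sigma$ carrying trajectories $z_\sigma$ on $[0,T]$, and a set of admissible pairs $(\sigma,\sigma')$ with $z_\sigma(T)=z_{\sigma'}(0)$, such that:
\begin{enumerate}
\item[(a)] Lemma~\ref{lem:local} applies, with some constant $\delta_0$, to the restrictions of the $z_\sigma$ to the pieces $[l\tau,(l+1)\tau]$. Each $x\in\K$ has a sequence $(\sigma_i)_{i\in\Z}$, with admissible consecutive pairs, such that $|x(iT+\cdot)-z_{\sigma_i}|_\infty\le\delta_0/2$.
\item[(b)] Each $z_\sigma$ has a deformation $D_\sigma(s)$ such that $D_\sigma(0)=z_\sigma$ and $D_\sigma(1)$ vanishes at time $T/2$.
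\item[(c)] For each admissible pair, there is a deformation $E_{\sigma\sigma'}(s)$ on an interval of length $T$ that ends at the zero loop. It starts at the loop formed by the second half of $D_\sigma(1)$ and the first half of $D_{\sigma'}(1)$.
\end{enumerate}
All these deformations are Lipschitz in $s$ and have nonsingular Gramians.
\end{lemma}

\begin{proof}
\emph{Step 1: A finite graph.} Apply Lemma~\ref{lem:local} to $\K|_{[0,\tau]}$. The trajectories $Z_x(x,0;p,q)$ form a bounded set with uniformly positive Gramians. Let $\delta_0$ be the constant of Lemma~\ref{lem:local} for this larger set.

Take a finite $\delta'$-net $\{x_i\}$ of $\K|_{[0,\tau]}$ as a vertex set. Whenever $|x_i(\tau)-x_j(0)|\le2\delta'$, draw an edge from $x_i$ to $x_j$ that carries the trajectory $Z_{x_i}(x_i,0;x_i(0),x_j(0))$. For small $\delta'$, every member of $\K$ is within $\delta_0/2$ of a bi-infinite path of this graph. Every bi-infinite path is a mission.

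\emph{Step 2: Stops.} There is $M$ such that every path of $M-1$ edges can be deformed into a trajectory with a rest of positive length. Otherwise, K\"onig's lemma would give a bi-infinite path with no such subpath, contrary to (H1).

Call a path of $M$ edges a \emph{block}. For each block $w$, fix a deformation that leaves its first edge unchanged and ends at
\[
w^-\cdot(\text{rest})\cdot w^+,
\]
where $w^-$ contains the first edge and ends at $0$, and $w^+$ starts at $0$. Let $\rho>0$ be the shortest of these rests. For consecutive blocks $w,w'$, let $\ell(w,w')$ be the loop $w^+\cdot w'^-$. By (H2), the classes of these finitely many loops generate a finite group $\Gamma$. Choose a loop $r_g$ in each class $g\in\Gamma$, with $r_1$ of zero duration.

Consider the equivalences
\begin{equation}\label{eq:moves}
r_g\cdot\ell\sim r_{g[\ell]},\qquad r_{gg'}\sim r_g\cdot r_{g'},\qquad r_g\cdot\ell\cdot r_{g'}\sim0\ \text{ if }g[\ell]g'=1,
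\end{equation}
where $g,g'\in\Gamma$ and $\ell=\ell(w,w')$. There are finitely many, so each is realized on an interval of length at most some common $T_0$.

\emph{Step 3: Labels.} Fix $J$ with $J\rho\ge2T_0$ and $T:=JM\tau\ge2(M\tau+T_0+1)$. A label is $\sigma=(w_1,\dots,w_J,g)$, with consecutive blocks $w_j$ and $g\in\Gamma$. Let $z_\sigma$ be the concatenation of the blocks, and put
\[
\tilde g=g^{-1}[\ell(w_1,w_2)]\cdots[\ell(w_{J-1},w_J)].
\]
Call $(\sigma,\sigma')$ admissible if $w_1'$ follows $w_J$ and $\tilde g\,[\ell(w_J,w_1')]\,g'=1$. For given blocks, this defines a bijection $g\mapsto g'$ of $\Gamma$. Every bi-infinite path can therefore be labeled admissibly, which proves (a).

To prove (b), deform all $J$ blocks as in Step 2. Between $w_1^-$ and $w_J^+$ there are now $J-1$ loops, separated by rests of total length at least $2T_0$. Absorb these loops from left to right into a single representative, using the first move in~\eqref{eq:moves}. Each representative has duration at most $T_0$. Hence, at every stage, sliding can collect the rest of length $T_0$ that the next move needs. The second move and further sliding then give
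\[
D_\sigma(1)=w_1^-\cdot r_g\cdot(\text{rest})\cdot r_{\tilde g}\cdot w_J^+ .
\]
By the choice of $T$, the rest contains $T/2$.

The loop in (c) is $r_{\tilde g}\cdot\ell(w_J,w_1')\cdot r_{g'}$ with a rest on each side. The third move contracts it within distance $T_0$ of the center of its interval.

Finally, $D_\sigma$ leaves an edge unchanged and $E_{\sigma\sigma'}$ leaves a rest unchanged. Their Gramians are thus nonsingular, and chaining makes them Lipschitz.
\end{proof}

\begin{definition}[\textbf{Decoder}]\label{def:dec}
Let $\G$ be a mission set with window $3T$. A \emph{decoder} of period $T$, width $k$, and constant $\Lambda\ge1$ assigns a trajectory $Y[c,a]\in\G$ to each $c\in(\R^k)^{\Z}$ and $a\in\R$, such that:
\begin{itemize}
\item[(D1)] $Y[c,a](t+T)=Y[c^+,a](t)$, where $c^+_j=c_{j+1}$;
\item[(D2)] $|Y[c,a](t)-Y[c',a'](t)|\le\Lambda\big(\max_{|j|\le2}|c_j-c_j'|+|a-a'|\big)$ for $t\in[0,T]$;
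\item[(D3)] $Y[c,a]=0$ for $a\ge3$.
\end{itemize}
It \emph{$\delta$-covers} $\K$ if every $x\in\K$ has a time shift that is uniformly within $\delta$ of some $Y[c,0]$ with all $c_j\in[0,1]^k$.
\end{definition}

\begin{lemma}[\textbf{Existence of Decoders}]\label{lem:dec}
Let (H1) and (H2) hold. For each mission set $\K$ there are $T$, $C$, and $\G$ such that, for all $\delta\in(0,1/C]$ and $k\ge1$, some decoder of period $T$, width $k$, and constant $CN_T(\delta)^{1/k}$ takes values in $\G$ and $C\delta$-covers $\K$.
\end{lemma}

\begin{proof}
\emph{Step 1: Codewords.} Use Lemma~\ref{lem:alph}, let $\delta\le\delta_0/2$, and fix a minimal $\delta$-net of $\K|_{[0,T]}$. A \emph{symbol} is a pair $(\sigma,y)$, where $y$ is a net element within $\delta_0$ of $z_\sigma$. A pair of symbols is admissible if its labels are. The number of symbols is $N\le CN_T(\delta)$. Assign to them distinct grid points in $[0,1]^k$, called \emph{codewords}, at mutual distance at least $\Delta=N^{-1/k}$.

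Given $(c,a)$, define
\[
\beta_i=\max\{a,0\}+\frac8\Delta\,\min_{(v,v')}\max\{|c_{i-1}-v|,|c_i-v'|\},
\]
where $(v,v')$ ranges over the codewords of admissible pairs. If $\beta_i\le3$, then $c_{i-1}$ and $c_i$ are each within $3\Delta/8$ of a unique codeword. The corresponding symbols $(\sigma_{i-1},y_{i-1})$ and $(\sigma_i,y_i)$ then form an admissible pair. Put
\[
b_i=\max\{\beta_i,\beta_{i+1}\},\qquad s_i=\max\big\{0,\,1-\max\{\beta_{i-1},\beta_i,\beta_{i+1}\}\big\}.
\]

\emph{Step 2: Definition of $Y$.} Whenever $\min\{\beta_i,\beta_{i+1}\}\le2$, define a trajectory $Y_i$ on $[iT,(i+1)T]$, written in local time, as follows.
\begin{itemize}
\item If $b_i\ge1$, let $Y_i=D_{\sigma_i}(\min\{b_i-1,1\})$.
\item If $b_i\le1$, let $Y_i=Z_{z_{\sigma_i}}(y_i,s_i;p_l,p_{l+1})$ on the piece $[l\tau,(l+1)\tau]$. Here $p_l=(1-s_i)z_{\sigma_i}(l\tau)+s_iy_i(l\tau)$ for $l\tau<T$, and the last point is $(1-s_{i+1})z_{\sigma_{i+1}}(0)+s_{i+1}y_{i+1}(0)$.
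\end{itemize}
If $b_i=1$, then $s_i=s_{i+1}=0$, and both formulas give $z_{\sigma_i}$. On $J_i=[iT-T/2,iT+T/2]$, set
\[
Y[c,a]=\begin{cases}
Y_{i-1}\text{ followed by }Y_i,&\beta_i\le2,\\
E_{\sigma_{i-1}\sigma_i}(\beta_i-2),&2\le\beta_i\le3,\\
0,&\beta_i\ge3 .
\end{cases}
\]
The formulas agree at $\beta_i=2$, since then $b_{i-1},b_i\ge2$. They also agree at $\beta_i=3$.

We check continuity in time. Consider the time $iT$ when $\beta_i\le2$. If $s_i>0$, then $b_{i-1},b_i<1$, and $Y_{i-1},Y_i$ share their endpoint by construction. If $s_i=0$, both take the value $z_{\sigma_i}(0)$. Next consider the time $iT+T/2$. If $b_i\le2$, both sides are given by $Y_i$. If $b_i>2$, each side is given by $D_{\sigma_i}(1)$, by an $E$, or by $0$, and all of these vanish at that time. Thus $Y[c,a]$ is a trajectory.

\emph{Step 3: Verification.} Properties (D1) and (D3) are immediate. On $[0,T]$, the trajectory depends only on $a$ and $c_{-2},\dots,c_2$. The space of these parameters is covered by finitely many closed sets, on each of which the cases and the symbols in use are fixed. On each such set, $Y$ is Lipschitz in $(\beta_{-1},\dots,\beta_2)$ with a constant independent of $\delta$ and $k$. Following a line segment through this cover gives (D2) with $\Lambda=C/\Delta$.

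Each $J_i\cup J_{i+1}$ contains an interval of length $T$ on which $Y$ equals $0$, some $E_{\sigma\sigma'}(s)$, or all of $Y_i$. By Lemmas~\ref{lem:local}(c) and~\ref{lem:alph}, the state, input, and Gramian bounds are uniform in $\delta,k,c,a$. The shifts of all these trajectories therefore form one mission set $\G$ with window $3T$.

Finally, let $x\in\K$. Take its labels from Lemma~\ref{lem:alph}(a), and net elements $y_i$ within $\delta$ of $x(iT+\cdot)$. Let $c_i$ be the codeword of $(\sigma_i,y_i)$ and let $a=0$. Then $\beta_i=0$ and $s_i=1$ for all $i$. By Lemma~\ref{lem:local}, $Y_i=y_i$ except on the last piece, where they differ by at most $2L\delta$.
\end{proof}

\begin{remark}[\textbf{On Higher Homotopy}]
The thresholds $1,2,3$ ensure that at most one of the deformations $D,E$ is in progress at any time instant. No homotopy between deformations is ever required. This is why the criterion involves loops only.
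\end{remark}

\subsection{Realization by Linear Dynamics}\label{sec:real}

The decoder needs each $c_j$ to remain constant while it is in use, whatever input is applied to the model. The next lemma shows that a linear system can store values in this way with exponentially small leakage.

\begin{lemma}[\textbf{Linear Registers}]\label{lem:reg}
For $k\ge1$ and $\mu\in(0,1)$, there are $d\le C_0(k+\log(1/\mu))$, constants $\lambda,V>0$, and a smooth map $\mathcal R:\R\times\R^d\to\R^k$ such that the cascade
\begin{equation}\label{eq:cascade}
\dot z_0=-\lambda z_0+v,\qquad \dot z_l=-\lambda z_l+z_{l-1}\quad(0<l<d),\qquad|v|\le V,
\end{equation}
has the following properties.
\begin{enumerate}
\item[(a)] $|\partial_s\mathcal R(s,z)+\partial_z\mathcal R(s,z)\dot z|\le\mu$ for all $|s|\le10$, all $z$, and all $|v|\le V$.
\item[(b)] For every sequence $c_j^*\in[0,1]^k$ there is an input whose bounded solution satisfies $|\mathcal R(t-j,z(t))-c_j^*|\le\mu$ whenever $|t-j|\le10$.
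\end{enumerate}
\end{lemma}

\begin{proof}
After translating $s$ and $t$, it suffices to treat the window $[1,21]$ in place of $[-10,10]$. Let $\ell=22$, $\vartheta=1/(16\ell^2)$, and $\psi(s)=s/\ell+\log(1-s/\ell)$ for $s<\ell$. For $|s|\le\ell/2$ one has $-s^2/\ell^2\le\psi(s)\le-s^2/(3\ell^2)$. Since $\psi$ is concave and $\psi(0)=0$, it follows that
\[
\psi(s)\ge-\vartheta\ \text{ for }|s|\le\tfrac14,\qquad \psi(s)\le-4\vartheta|s|\ \text{ for }|s|\ge\tfrac34 .
\]
Let $q(s)\in\R^k$ have entries $\sqrt{2(2l+1)}\,P_l(4s)$, $0\le l<k$, where the $P_l$ are the Legendre polynomials. These entries are orthonormal on $[-\frac14,\frac14]$. From $|P_l(y)|\le\max\{1,2|y|\}^l$ for all $y$, and $|P_l|\le1$ on $[-1,1]$, we get
\[
|q(s)|\le\sqrt2\,k\ \text{ for }|s|\le\tfrac14,\qquad|q(s)|\le\sqrt2\,k\,e^{3k|s|}\ \text{ for }|s|\ge\tfrac34 .
\]
Set $r=\lceil(3k+1+\log(1/\mu))/\vartheta\rceil$, $d=r+k$, $\lambda=r/\ell$, and $V=2k^2e^{r\vartheta}$. Define
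\[
p(s)=(1-s/\ell)^rq(s),\qquad\varphi(s)=e^{\lambda s}p(s),\qquad\mathcal R(s,z)=e^{\lambda s}\sum_{l<d}(-1)^lp^{(l)}(s)z_l .
\]
Since $p^{(d)}=0$, a telescoping sum gives $\partial_s\mathcal R+\partial_z\mathcal R\,\dot z=\varphi(s)v$. For $s<\ell$ we have $\varphi=e^{r\psi}q$. If also $|s|\ge\frac34$, then
\begin{equation}\label{eq:leak}
V|\varphi(s)|\le3k^3e^{r\vartheta}e^{(3k-4r\vartheta)|s|}\le e^{(6k-2r\vartheta)|s|}\le\mu e^{-2|s|}.
\end{equation}
This proves (a).

For (b), take $v(j+s)=e^{-r\psi(s)}q(s)^\top c_j^*$ for $j\in\Z$ and $|s|\le\frac14$, and $v=0$ elsewhere. Then $|v|\le V$. Along the bounded solution,
\[
\mathcal R(t-j,z(t))=\int_{-\infty}^{t-j}\varphi(s)v(j+s)\,ds .
\]
Let $t-j\in[1,21]$. By orthonormality, the range $|s|\le\frac14$ contributes exactly $c_j^*$. The integrand vanishes for $\frac14<|s|<\frac34$. By~\eqref{eq:leak}, the remaining range contributes at most $\mu$.
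\end{proof}

\begin{lemma}[\textbf{Realization}]\label{lem:real}
Suppose that a decoder of period $T$, width $k$, and constant $\Lambda$ takes values in $\G$ and $\delta$-covers $\K$, where $\delta\le1/C$. Then $\Sigma$ has a linear $C\delta$-abstraction for $\K$ with three inputs and order at most $C_0(k+\log(\Lambda/\delta))$.

The constant $C$ depends only on $T$, on $\|B\|$, on the Lipschitz and Gramian bounds of $\G$, on a radius $\rho$ such that the closed $\rho$-neighborhood of the states visited by $\G$ lies in $X$, and on bounds for $Df$ and $D^2f$ in that neighborhood.
\end{lemma}

\begin{proof}
Rescale time so that $T=1$.

\emph{Step 1: Smoothing.} Perturb $t$, $a$, and all $c_j$ by independent random variables with smooth densities, identically distributed over $j$. Let the perturbation of $t$ have size at most $\delta$, and the others size at most $\delta/\Lambda$. Let $\bar Y[c,a](t)$ and $\bar f[c,a](t)$ be the resulting means of $Y$ and $f(Y)$. Locally in $t$, these are convolutions in finitely many variables, so they are smooth.

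The map $\bar Y$ satisfies (D1), is within $C\delta$ of $Y$, and vanishes for $a\ge4$. Its value at $t$ is $\Lambda$-Lipschitz in $(c,a)$ as in (D2), and involves only the $c_j$ with $|j-t|\le4$. Since $\partial_tY-f(Y)$ lies in the range of $B$, the smooth function $\bar u=B^\dagger(\partial_t\bar Y-\bar f)$ satisfies
\begin{equation}\label{eq:defect}
|\partial_t\bar Y-f(\bar Y)-B\bar u|=|\bar f-f(\bar Y)|\le C\delta .
\end{equation}

\emph{Step 2: A weighted Gramian.} For fixed $(c,a)$, let $A=Df(\bar Y)$ and $\Phi=\Phi_{\bar Y}$. With $\omega(r)=(1-r/4)e^{-3r}$, define
\[
W[c,a](t)=\int_t^{t+4}\omega(s-t)\,\Phi(t,s)BB^\top\Phi(t,s)^\top ds .
\]
Since $\G$ has window $3$ and $\delta$ is small, $I/C\preceq W\preceq CI$. The map $W$ is $C^1$, satisfies (D1), and is $C\Lambda$-Lipschitz in $(c,a)$. Its value at $t$ involves only the $c_j$ with $|j-t|\le8$. From $\omega(0)=1$, $\omega(4)=0$, and $-\omega'\ge3\omega$, we obtain
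\begin{equation}\label{eq:gram}
\partial_tW\succeq AW+WA^\top-BB^\top+3W,\qquad\|\partial_tW\|\le C .
\end{equation}

\emph{Step 3: The model.} Take the cascade~\eqref{eq:cascade} with $\mu=\delta/\Lambda$, together with the oscillator
\[
\dot\zeta=(2\pi\mathrm i-\nu)\zeta+\nu v_c,\qquad\zeta,v_c\in\mathbb C,\quad|v_c|\le1,
\]
where $\nu>0$ is chosen below. This is a stable linear system with state $\hat x=(z,\zeta)$, order $d+2$, and three real inputs. On $\hat X$ we have $|\zeta|\le1$. For $\zeta=|\zeta|e^{2\pi\mathrm i\theta}\ne0$, put
\[
a=8(1-|\zeta|),\qquad c_j=\mathcal R(\theta-j,z),
\]
and evaluate $\bar Y[c,a]$, $\bar u[c,a]$, and $W[c,a]$ at $t=\theta$. By (D1), the values do not change when $\theta$ is replaced by $\theta+1$. They are constant for $|\zeta|\le\frac12$. They thus define $C^1$ functions $h(\hat x)$, $\bar u(\hat x)$, and $W(\hat x)$ on $\R^{d+2}$.

Where $|\zeta|\ge\frac14$, every model trajectory in $\hat X$ satisfies $|\dot\theta-1|\le\nu$ and $|\dot a|\le16\nu$. By Lemma~\ref{lem:reg}(a), it also satisfies $|\dot c_j|\le\mu+\nu|\partial_s\mathcal R|$ for $|j-\theta|\le10$. The range of $z$ is compact and independent of $\nu$. We can therefore fix $\nu\le\mu/16$ so small that these $|\dot c_j|$ are at most $2\mu$. As $\Lambda\mu=\delta$, the chain rule gives, for \emph{every} admissible input,
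\begin{equation}\label{eq:drift}
|\dot h-\partial_t\bar Y|+\|\dot W-\partial_tW\|\le C\delta .
\end{equation}
For $|\zeta|<\frac12$, all the derivatives in~\eqref{eq:drift} vanish.

\emph{Step 4: The SF and the interface.} With $P=W^{-1}$ and $e=x-h(\hat x)$, let
\begin{equation}\label{eq:SF}
S=e^\top Pe,\qquad u=\bar u-\tfrac12B^\top Pe .
\end{equation}
For $|e|\le\min\{1,\rho/2\}$, estimates~\eqref{eq:defect} and~\eqref{eq:drift} give
\[
\big|\dot e-(A-\tfrac12BB^\top P)e\big|\le C(|e|^2+\delta).
\]
Using $\dot P=-P\dot WP$, \eqref{eq:gram}, and~\eqref{eq:drift}, we find
\[
\mathcal LS\le e^\top P\big(AW+WA^\top-BB^\top-\dot W\big)Pe+C(|e|^3+\delta|e|)\le-3S+C(|e|^3+\delta|e|).
\]
Fix $\bar S>0$, independently of $\delta$, such that $S\le\bar S$ implies $|e|\le\min\{1,\rho/2\}$ and $C|e|^3\le S$. Young's inequality then gives $\mathcal LS\le-S+C\delta^2$ on $\{S\le\bar S\}$. For small $\delta$, condition (S) holds with $\kappa=1$, $\eta=C\delta^2$, and $\alpha=1/C$.

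\emph{Step 5: Coverage.} By time invariance, we may assume that $x\in\K$ is within $\delta$ of $Y[c^*,0]$. The input $v_c=e^{2\pi\mathrm it}$ gives $\zeta=e^{2\pi\mathrm it}$, so that $\theta=t$ and $a=0$. Choose $v$ by Lemma~\ref{lem:reg}(b). Every $c_j$ in use is then within $\mu$ of $c_j^*$. Hence $|h(\hat x(t))-x(t)|\le\Lambda\mu+C\delta\le C\delta$ for all $t$.
\end{proof}

We can now solve Problem~\ref{prob}.

\begin{theorem}[\textbf{Existence and Order of Linear Abstractions}]\label{thm:main}
Let the plant $\Sigma$ satisfy Assumption~\ref{ass}. Then $\Sigma$ has a linear $\eps$-abstraction for every mission set and every $\eps>0$ if and only if (H1) and (H2) hold.

In that case, each mission set $\K$ has constants $T,C$ such that, for all $\eps\in(0,1)$, the abstraction can be chosen with three inputs, with SF and interface~\eqref{eq:SF}, and with order
\begin{equation}\label{eq:order}
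\hat n\le C_0\Big(\sqrt{\log N_T(\eps/C)}+\log\frac1\eps\Big)+C .
\end{equation}
In particular, $\hat n=O(\eps^{-1/2})$. If $\K$ consists of shifts of concatenations of finitely many fixed segments, then $\hat n=O(\log(1/\eps))$.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:nec}. For sufficiency, apply Lemma~\ref{lem:dec} with $\delta=\eps/C$ and $k=1+\lfloor\sqrt{\log N_T(\delta)}\rfloor$, where $C$ is large. Then $\log\Lambda\le\log C+k$, and Lemma~\ref{lem:real} gives~\eqref{eq:order}. A bounded set of uniformly Lipschitz paths satisfies $\log N_T(\delta)=O(1/\delta)$~\cite{KT}. For finitely many segments, $\K|_{[0,T]}$ consists of windows of finitely many Lipschitz paths on compact intervals, so $N_T(\delta)=O(1/\delta)$.
\end{proof}

\section{A Lower Bound on the Order}
The construction stores about $\hat n$ numbers per period, each to about $\hat n$ digits. We now show that, up to constants, no linear model can carry more information when the plant has a speed limit.

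\begin{theorem}[\textbf{Square-Root Lower Bound}]\label{thm:lower}
Let $E$ be a matrix with $\|E\|\le1$, $EB=0$, and $|Ef|\le\bar v$ on $X$, where $\bar v>0$. Let $N^E_T(\delta)$ be the largest number of members of $\K$ whose images under $E$ are pairwise more than $\delta$ apart in the supremum norm on $[0,T]$. Put $H(\delta)=\limsup_{T\to\infty}T^{-1}\log N_T^E(\delta)$. Then every linear $\eps$-abstraction for $\K$ satisfies
\[
\hat n^2\ \ge\ \frac{\eps\,H(7\eps)}{5\bar v}.
\]
\end{theorem}

\begin{proof}
Write $d=\hat n$ and $t_*=\eps/\bar v$. Define the symmetric compact convex sets
\[
\Omega(t)=\Big\{\int_0^te^{-\hat As}\hat Bw(s)\,ds:\ w(s)\in\hat U-\hat U\Big\},\qquad\Omega=\Omega(t_*).
\]

\emph{Step 1: States with a common successor.} Let $\hat x,\hat x'\in\hat X$ with $\hat x-\hat x'\in\Omega$. Suitable inputs take both to the same state $\hat x^+$ in time $t_*$. The run from $h(\hat x)$ ends within $\eps$ of $h(\hat x^+)$, and its image under $E$ moves by at most $\bar vt_*=\eps$. The same holds for $\hat x'$. Therefore,
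\begin{equation}\label{eq:succ}
|Eh(\hat x)-Eh(\hat x')|\le4\eps .
\end{equation}

\emph{Step 2: A Tur\'an-type inclusion.} Let $M=e^{-\hat At_*/d}$. Its eigenvalues $\mu_i$ satisfy $|\mu_i|>1$. The real polynomial $\chi(y)=\prod_i(1-y/\mu_i)$ annihilates $M$, and its coefficients have $\ell^1$ norm at most $2^d$.

For $1\le j\le d$, let $\chi_j$ be the Taylor polynomial of $1/\chi$ of degree $j-1$. Comparison with $(1-y)^{-d}$ bounds the $\ell^1$ norm of its coefficients by $\binom{j+d-1}{d}\le4^d$. Hence $\chi\chi_j=1-y^jQ_j$, where $Q_j$ has degree less than $d$ and coefficient norm at most $8^d$. Evaluating at $M$ gives $M^{-j}=Q_j(M)$.

With $\Omega_0=\Omega(t_*/d)$, we have $\Omega=\sum_{l=0}^{d-1}M^l\Omega_0$. It follows that
\begin{equation}\label{eq:turan}
e^{\hat At_*}\Omega=\sum_{j=1}^dM^{-j}\Omega_0\subset d\,8^d\,\Omega\subset16^d\,\Omega .
\end{equation}

\emph{Step 3: Counting.} Since $0\in\hat U$, every model trajectory satisfies $\hat x(t+t_*)\in e^{\hat At_*}(\hat x(t)+\Omega)$. By~\eqref{eq:turan} and stability, $\hat X$ lies in the span of $\Omega$. It is thus covered by finitely many translates of $\Omega/2$.

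If $\hat x(t)$ lies in a given translate of $\Omega/2$, then $\hat x(t+t_*)$ lies in a known translate of $\frac32\,16^d\,\Omega$. By a volume comparison in the span of $\Omega$, the latter is covered by at most $(1+6\cdot16^d)^d\le e^{5d^2}$ translates of $\Omega/2$. So at most $Ce^{5d^2J}$ sequences of translates describe all model trajectories at the times $0,t_*,\dots,Jt_*$, with $C$ independent of $J$.

Suppose that the model trajectories matching $x,x'\in\K$ have the same sequence. By~\eqref{eq:succ} and (C), $|Ex-Ex'|\le6\eps$ at the sampling times. The speed limit then gives $|Ex-Ex'|\le7\eps$ on $[0,Jt_*]$. Hence $H(7\eps)\le5d^2/t_*$.
\end{proof}

\begin{corollary}[\textbf{Square-Root Law}]\label{cor:sqrt}
Consider $\ddot q=u$ with $q\in\R^p$ and $X=\{|\dot q|<2\}$. Let $\K_p$ consist of all shifts of the motions
\[
q(t)=\pi^{-1}\sin^2(\pi t)\,\xi_j,\qquad t\in[j,j+1],\quad|\xi_j|\le1,\quad j\in\Z .
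\]
For $0<\eps\le1/50$, the least order $\hat n_*$ of a linear $\eps$-abstraction for $\K_p$ satisfies
\[
\sqrt p/27\ \le\ \hat n_*\ \le\ C_0\big(\sqrt{p\log(1/\eps)}+\log(1/\eps)\big).
\]
\end{corollary}

\begin{proof}
For the lower bound, it suffices to take $\eps=1/50$. The unit ball contains at least $2^p$ points at pairwise distance greater than $\frac12$. Let $E$ be the projection onto $q$. Since $7\eps<1/(2\pi)$, we get $H(7\eps)\ge p\log2$. Theorem~\ref{thm:lower} with $\bar v=2$ gives $\hat n_*^2\ge p\log2/500$.

For the upper bound, take a $\delta$-net $\{\xi^\sigma\}$ of the unit ball with $N\le(3/\delta)^p$ points. Assign codewords $v_\sigma\in[0,1]^k$ at mutual distance at least $\Delta=N^{-1/k}$. The formula
\[
\xi_j=\min\{1,\max\{1-a,0\}\}\sum_\sigma\max\{0,\,1-2|c_j-v_\sigma|/\Delta\}\,\xi^\sigma
\]
defines a decoder of period $1$ and constant $C_0/\Delta$. It takes values in $\K_p$ and $2\delta$-covers $\K_p$. None of the quantities listed in Lemma~\ref{lem:real} depends on $p$. Apply that lemma with $\delta=\eps/C_0$ and $k=1+\lfloor\sqrt{\log N}\rfloor$.
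\end{proof}

\section{Discussion}

\subsection{On the Two Conditions}
We evaluate (H1) and (H2) for two classes of plants. The first includes the asymptotically stabilizable systems of~\cite{Tab,NGS} when their feedback is locally Lipschitz and Assumption~\ref{ass} holds.

\begin{corollary}[\textbf{Globally Trackable Plants}]\label{cor:track}
Suppose that each mission $x$ has a feedback $k_x(t,z)$, measurable in $t$, and bounded and Lipschitz in $z$ on compact subsets of $\R\times X$, with the following properties. The closed loop is forward complete in $X$ and has $x$ as a solution. For each initial time, its solutions converge to $x$ uniformly over compact sets of initial states. Then (H1) holds and $\Pi=\{1\}$, so the conclusions of Theorem~\ref{thm:main} apply.
\end{corollary}

\begin{proof}
Let $x$ be a mission. For $s\in[0,t_1]$, let $z_s$ follow $x$ on $[0,s]$, use the feedback $k_0$ of the zero mission on $[s,t_1]$, and use $k_x$ on $[t_1,t_2]$. Choose $t_1$ so that $z_0$ is within $\delta_0$ of $0$ on $[t_1-3\tau,t_1]$. Then choose $t_2\ge t_1+\tau$ so that all $z_s$ are within $\delta_0$ of $x$ on the last piece. Pinning at $t_2$ gives a deformation from $z_{t_1}=x$ to a trajectory that merges into one with a rest. This proves (H1).

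If $x$ is a loop on $[0,t_1]$, use $k_0$ on all of $[s,t_2]$ and pin to $0$ at a large $t_2$. This deforms $x$ into the zero loop.
\end{proof}

\begin{corollary}[\textbf{Reduction to the Fundamental Group}]\label{cor:ample}
Let $X=Q\times\R^m$, with $Q\subset\R^{n-m}$ open and connected, and let the plant be
\[
\dot\xi=F(\xi,w),\qquad\dot w=F_2(\xi,w)+u .
\]
Suppose that the convex hull of $F(\xi,\R^m)$ is $\R^{n-m}$ for every $\xi\in Q$. Then (H1) holds and $\Pi\cong\pi_1(Q)$. Consequently, linear abstractions exist for all mission sets and all precisions if and only if $\pi_1(Q)$ is locally finite.
\end{corollary}

\begin{proof}
Consider a family of paths $(\xi_s(t),w_s(t))$ in $X$, with $(s,t)$ in a compact rectangle. Assume that $\xi$, $\partial_t\xi$, and $w$ are continuous in $(s,t)$ and uniformly Lipschitz in $t$. Let $r=\partial_t\xi-F(\xi,w)$ be the residual. We claim that for each $\delta>0$ there is a bounded continuous family of \emph{trajectories} $(\tilde\xi_s,\tilde w_s)$ such that
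\begin{equation}\label{eq:relax}
\tilde\xi_s(0)=\xi_s(0),\qquad|\tilde\xi-\xi|_\infty\le\delta,\qquad\tilde w=w\ \text{ wherever }r=0 .
\end{equation}
By uniqueness of solutions, members that were already trajectories are then unchanged.

To prove the claim, let $M>\max\sum_i|r_i|$, and let $\mathrm e_i$ be the coordinate vectors. The convexity hypothesis and a partition of unity give finitely many points $w^j$ and smooth convex weights $\alpha_j^{i,\pm}(\xi,w)$, defined near the range of the family, with
\[
\sum_j\alpha_j^{i,\pm}F(\xi,w^j)=F(\xi,w)\pm M\mathrm e_i .
\]
Put $\alpha_j(s,t)=M^{-1}\sum_{i,\pm}\max\{\pm r_i,0\}\,\alpha_j^{i,\pm}$. These functions are nonnegative, have sum at most $1$, and vanish where $r=0$. Moreover, $\xi_s$ solves
\begin{equation}\label{eq:relaxed}
\dot\xi=F(\xi,w_s)+\sum_j\alpha_j(s,t)\big(F(\xi,w^j)-F(\xi,w_s)\big).
\end{equation}
Lay consecutive intervals of lengths $\alpha_j$ in $[0,1]$. Let $\chi_j(\theta;\alpha)$ be the minimum of $1$ and $K$ times the distance from $\theta$ to the complement of the $j$th interval, extended with period $1$. Define
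\[
\tilde w_s(t)=w_s(t)+\sum_j\chi_j(Nt;\alpha(s,t))\,(w^j-w_s(t)),
\]
and let $\tilde\xi_s$ solve $\dot\xi=F(\xi,\tilde w_s)$ from $\xi_s(0)$. The mean of this vector field over the fast phase is within $O(1/K)$ of the right side of~\eqref{eq:relaxed}. First-order averaging gives~\eqref{eq:relax} when $K$, and then $N$, is large. Since $\tilde w_s$ is uniformly Lipschitz in $t$, the inputs are bounded. This proves the claim.

For (H1), let $x$ be a mission. Since $Q$ is connected, there is a family of paths on $[0,7\tau]$ that starts at $x$, equals $x$ on the first and last piece, and ends at a path that vanishes on $[2\tau,5\tau]$. By smoothing, it can be taken with the regularity required above. Apply~\eqref{eq:relax}, pin to $x$ at time $7\tau$, and merge the last member with $0$ on $[2\tau,5\tau]$.

Taking the $\xi$-component defines a homomorphism $\Pi\to\pi_1(Q,0)$. To see that it is onto, apply~\eqref{eq:relax} to a smooth loop in $Q$ that is constant near its ends, with $w=0$, and pin at the final time. To see that it is injective, take two loops with homotopic $\xi$-components and add rests at both ends. Join them by a family of paths that vanishes on these rests, interpolating $w$ linearly. Then~\eqref{eq:relax} and pinning turn this family into a deformation.
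\end{proof}

\subsection{Special Case: Linear Output Maps}
The nonlinear output map is indispensable. Suppose that abstractions with \emph{linear} $h$, as in~\cite{SSJL}, exist for all mission sets and all $\eps$. Let $x,x'$ be loops in a small ball about $0$, and let $B^\perp=I-BB^\dagger$. The input $(\hat u^x+\hat u^{x'})/2$ produces a run $z$ within $2\eps$ of $(x+x')/2$. Every run satisfies $B^\perp\big(z(t)-z(t_0)-\int_{t_0}^tf(z)\big)=0$. Letting $\eps\to0$ and differentiating gives
\[
B^\perp f\Big(\frac{x+x'}2\Big)=\frac{B^\perp f(x)+B^\perp f(x')}2 .
\]
By Lemma~\ref{lem:local}, such loops pass through any two points near $0$ at the same time. Hence $B^\perp f$ is linear near $0$, which means that the nonlinearity is matched there. Thus the matching condition singled out in~\cite{SSJL} is forced, locally, by the linear output map together with (C). By Theorem~\ref{thm:main}, linear dynamics alone do not force it.

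\subsection{Extension to Noisy Data}
The SF~\eqref{eq:SF} is robust, with a margin that does not depend on $\eps$ or $\hat n$. Suppose that the true plant has $\tilde f,\tilde B$ with $|\tilde f-f|+\|\tilde B-B\|\le\varrho$ on the $\rho$-neighborhood in Lemma~\ref{lem:real}. The interface is bounded on $\{S\le\bar S\}$ independently of $\delta$, so $\dot e$ changes by at most $C\varrho$. For small $\varrho$, Step~4 of that lemma then gives (S) with $\eta=C(\delta+\varrho)^2$.

In the setting of~\cite{SSJL}, let $\mathbb H$ be the full-row-rank matrix of input and dictionary data, and let $\mathcal E\mathcal E^\top$ be the noise bound. Two coefficient matrices consistent with the data differ in norm by at most $2\|\mathcal E\|/\sigma_{\min}(\mathbb H)$. Suppose that one consistent plant satisfies Definition~\ref{def:plant}, Assumption~\ref{ass}, (H1), and (H2). If this ratio is small enough, the abstraction built for that plant is tracked by \emph{all} consistent plants, with error $O(\eps+\|\mathcal E\|/\sigma_{\min}(\mathbb H))$. No term due to unmatched nonlinearities remains. Condition (C) here refers to the missions of the chosen plant.

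\subsection{Underlying Limitations}
The results concern existence and order, and they do not give an efficient synthesis procedure. The constants are large, and $\hat n$ may exceed $n$. The map $h$ can be complicated and very sensitive, so a simple specification on the plant may become a complicated one on the model state.

The interface is causal, but the input in (C) may depend on the future of the mission, so we do not claim an approximate bisimulation. The SF is valid only in a tube about the model output. Outside the classes above, (H1) and (H2) may be hard to verify. Finally, Corollary~\ref{cor:sqrt} shows that the square root in~\eqref{eq:order} is sharp across plants at fixed precision. We do not know whether the rate $\eps^{-1/2}$ is sharp for a fixed plant.

\section{Case Studies}

\subsection{Non-Flat Plants with Unmatched Drift}
Let $p\ge2$ and consider, on $X=\R^{p+1}$,
\[
\dot\xi=F_0(\xi)+(w,w^3,\dots,w^{2p-1})^\top,\qquad\dot w=u .
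\]
Here $F_0$ is any $C^2$ vector field with $F_0(0)=0$ and $(DF_0(0),\mathrm e_1)$ controllable. It may be unstable, multistable, or chaotic. Every nonzero linear functional of the curve $(w,w^3,\dots,w^{2p-1})$ is a nonzero odd polynomial, so the convex hull of the curve is $\R^p$. By Corollary~\ref{cor:ample} and Theorem~\ref{thm:main}, every mission set has linear $\eps$-abstractions of order $O(\eps^{-1/2})$.

For $w\ne0$, the second derivative $(0,6w,\dots)$ of the curve is not parallel to its first derivative $(1,3w^2,\dots)$. Hence $\operatorname{span}\{B,[f,B]\}$ is not involutive. For smooth $F_0$, these plants are therefore not linearizable by static or dynamic feedback~\cite{CLM}.

\subsection{A Point Mass among Obstacles}
Corollary~\ref{cor:ample} applies to $\ddot q=u$ with $q$ in a connected open set $Q$ that contains $0$. If $Q$ is the plane minus a closed disc, then $\pi_1(Q)=\Z$. Some mission set then has no linear abstraction, of any order, below a fixed precision.

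If $Q$ is $\R^3$ minus a closed ball, abstractions exist for all mission sets and all precisions. The same holds when $Q$ is a translate of the set of $3\times3$ matrices with positive determinant, whose fundamental group is $\Z/2$. In these two cases $X$ is not contractible, so no continuous state feedback makes an equilibrium globally asymptotically stable.

\subsection{A Torque-Limited Pendulum}
Consider $\ddot\theta=-\sin\theta+w$ and $\dot w=u$, with $\theta\in\R$ and $|w|<1$. The state set is convex, and the plant is feedback linearizable in the coordinates $(\theta,\dot\theta,\ddot\theta)$. The upright equilibrium $\theta=\pi$ is a mission, and $\phi=\theta-\pi$ satisfies $\ddot\phi=\sin\phi+w$.

Along a deformation of a segment of this mission, $\max_t|\phi|$ starts at $0$ and varies continuously. It cannot equal $\pi/2$, since at an interior maximizer $\ddot\phi$ would have the sign of $\phi$. The deformation thus never reaches $\theta=0$, and (H1) fails. By the proof of Lemma~\ref{lem:nec}, for small $\eps$ no linear $\eps$-abstraction of any order reproduces both the hanging and the upright equilibrium.

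\section{Conclusion}
For plants $\dot x=f(x)+Bu$ with a linearly controllable equilibrium, we characterized when stable linear dynamics with a nonlinear output map give abstractions of every precision for every mission set. The criterion consists of two conditions on deformations of trajectories. It admits non-flat plants and plants that cannot be globally stabilized by continuous feedback, and it excludes some feedback linearizable ones. Up to a logarithmic term, the order needed is bounded by a multiple of the square root of the entropy of the missions, and the square root is optimal. Causal versions of the coverage condition, and the cost of requiring a well-conditioned output map, remain open.

\end{document}
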